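# Superlinear Convergence of Policy Mirror Descent with General Parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best known guarantees for policy mirror descent with general parameterization give linear convergence to an error floor, and a distribution mismatch coefficient multiplies both the iteration count and the floor. We show that Approximate Mirror Policy Optimization (AMPO), run with prescribed step-sizes, does better. Under its original assumptions, the mismatch coefficient enters the iteration count only through a burn-in. If the transitions also have bounded densities with respect to the optimal visitation distribution, the optimization error after the burn-in is $O((K/T)^T)$, with the original floor. This rate is global, holds for every mirror map and on infinite state spaces, and needs no action gap. We identify the property of the transitions that decides whether convergence is superlinear, and prove that the exponent is tight. Finally, one restart removes the mismatch coefficient from the floor and makes the floor optimal up to a constant.

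## 1 Introduction

Policy mirror descent (PMD) replaces the greedy step of policy iteration by a proximal step. With geometrically growing step-sizes it converges linearly for tabular [2] and log-linear policies [3]. Alfano, Yuan and Rebeschini [1] extended this to arbitrary parameterizations with their algorithm AMPO. Writing $H=1/(1-\gamma)$, their main result [1, Theorem 4.3] is

$$V^\star(\mu)-\mathbb E V^T(\mu)\le H\Big(1-\frac1\nu\Big)^T\Big(1+\frac{\mathcal D_0^\star}{\eta_0(\nu-1)}\Big)+2(1+\nu)H\sqrt{C_v\varepsilon}.\tag{1}$$

Here $\varepsilon$ is the regression error, $C_v$ a concentrability coefficient, $\nu$ the mismatch coefficient and $\mathcal D_0^\star$ the initial divergence. Coming within $\xi$ of the floor takes about $\nu\log(1/\xi)$ iterations.

Later results for general parameterization have the same rate [4] or a polynomial one [5]. The possibility of superlinear convergence is raised in [1, Appendix I], but the superlinear results we know for unregularized PMD concern finite MDPs and are asymptotic or local [2, 6, 7].

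We improve both terms of (1).

- **Rate.** Under the assumptions of (1) and with the same floor, $2H\log(1/\xi)+O(\nu\log\log(1/\xi))$ iterations suffice as $\xi\to0$. With bounded transition densities this drops to
$$(1+o(1))\,\frac{\log(1/\xi)}{\log\log(1/\xi)},$$
whose leading term contains no parameter of the problem (Theorem 4.3). Under one-step concentrability, no mismatch assumption is needed (Theorem 4.2).
- **Floor.** Under one-step concentrability, a restart lowers the floor to $2H\sqrt{C_\star\varepsilon}$, where $C_\star$ measures coverage of the states visited by the optimal policy. The number of extra iterations does not depend on $\varepsilon$ (Theorem 4.4).
- **Optimality.** Neither the exponent of the superlinear rate nor the order of this floor can be improved (Theorem 5.1).

The superlinear rate needs a condition beyond those of (1). Theorem 5.1 shows that some such condition is unavoidable. Ours holds in every finite MDP whose initial distribution has full support.

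The analysis rests on Lemma 4.1. An iteration can be slow only if many actions have gaps comparable to the current error, and each action has this property only briefly. Appendix A discusses related work and the origin of the techniques.

## 2 Preliminaries

Consider an MDP $(\mathcal S,\mathcal A,P,r,\gamma,\mu)$ with a general state space, $2\le|\mathcal A|<\infty$, rewards in $[0,1]$ and $\gamma\in(0,1)$. All maps are assumed measurable. We write $\lambda(\varphi)=\int\varphi\,d\lambda$. Inner products are over actions and are taken state by state.

A policy $\pi$ has value functions $V^\pi,Q^\pi$, state transition operator $P^\pi$, and visitation distribution $d^\pi=(1-\gamma)\mu(I-\gamma P^\pi)^{-1}$. We fix a policy $\pi^\star$ that is optimal at every state. Superscripts $\star$ and $t$ refer to $\pi^\star$ and to the iterate $\pi^t$, and $\Delta_t=V^\star(\mu)-V^t(\mu)$. The performance difference lemma [8] reads

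$$V^\pi-V^{\pi'}=(I-\gamma P^\pi)^{-1}\langle Q^{\pi'},\pi-\pi'\rangle.\tag{2}$$

Let $\mathcal P=\{\mu\}\cup\{P(\cdot\mid s,a):s\in\mathcal S,a\in\mathcal A\}$. For $\varphi\ge0$ on $\mathcal S$, put $\|\varphi\|=\sup_{\lambda\in\mathcal P}\lambda(\varphi)$. For every policy,

$$P^\pi\varphi\le\|\varphi\|\ \text{ pointwise},\qquad\|(I-\gamma P^\pi)^{-1}\varphi\|\le H\|\varphi\|,\qquad d^\pi(\varphi)\le\|\varphi\|.\tag{3}$$

For distributions $m$ and $v$, let $\chi(m,v)=\mathbb E_v[(dm/dv)^2]$. Cauchy–Schwarz and the nonnegativity of densities give

$$m(|e|)\le\sqrt{\chi(m,v)}\,\|e\|_{L_2(v)},\qquad|m(e)-m'(e)|\le\sqrt{\chi(m,v)+\chi(m',v)}\,\|e\|_{L_2(v)}.\tag{4}$$

The law of $(s,a)$ with $s\sim\lambda$ and $a\sim\pi_s$ is denoted by $\lambda\pi$.

### 2.1 Mirror descent

Let $h$ be convex and finite on the simplex $\Delta(\mathcal A)$, and differentiable at the iterates. Every mirror map of [1] qualifies. So does $h\equiv0$, which gives approximate policy iteration. The Bregman divergence is $\mathcal D_h(p,q)=h(p)-h(q)-\langle\nabla h(q),p-q\rangle$. Fix $R\ge1$ with $\sup h-\inf h\le R$ on the simplex.

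## 3 AMPO with factorial step-sizes

**Algorithm 1 (AMPO [1]).** The inputs are $\pi^0$, $h$, a class $\mathcal F^\Theta$, step-sizes $\eta_t>0$ and state-action distributions $v^t$. For $t=0,1,\dots$:

1. Fit $f^{t+1}\in\mathcal F^\Theta$ to $Q^t+\eta_t^{-1}\nabla h(\pi^t)$ in $L_2(v^t)$.
2. Set $\pi^{t+1}_s\in\arg\max_{p\in\Delta(\mathcal A)}\{\tau_t\langle f^{t+1}_s,p\rangle-h(p)\}$, where $\tau_t=\eta_t$.

Line 2 is the Bregman projection of [1]. We name its scale $\tau_t$ because Section 4.2 changes it at one iteration. The regression residual is

$$e^t=f^{t+1}-Q^t-\eta_t^{-1}\nabla h(\pi^t).$$

We use any deterministic step-sizes satisfying

$$\eta_{t+1}\ge16H^2(t+2)^4\,\eta_t.\tag{5}$$

They require knowledge of $\gamma$ only. For $\nu\ge2$ they are among the schedules allowed in (1).

### 3.1 The separation number

The rate will depend on how well a next state reveals the distribution it was drawn from.

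**Definition 3.1.** The *separation number* of $\mathcal P$ is

$$\kappa_T=\sup\Big\{\sum_{j=1}^T\lambda_j(B_j):\ \lambda_j\in\mathcal P,\ B_1,\dots,B_T\subseteq\mathcal S\text{ disjoint}\Big\}\in[1,T].$$

**Example 3.2 (Bounded densities).** If $\lambda\le\kappa m$ for all $\lambda\in\mathcal P$ and some distribution $m$, then $\kappa_T\le\kappa$. In particular, $\kappa_T\le|\mathcal S|$.

**Example 3.3 (Low rank).** If the measures $P(\cdot\mid s,a)$ span a space of dimension $d$, then $\kappa_T\le d+1$. To see this, enlarge the $B_j$ to a partition. The matrix $[\lambda_i(B_j)]$ is stochastic and has rank at most $d+1$, so its trace is at most $d+1$.

**Example 3.4 (Square-integrable densities).** If $\chi(\lambda,m)\le C$ for all $\lambda\in\mathcal P$, then $\lambda_j(B_j)\le\sqrt{Cm(B_j)}$. Hence $\kappa_T\le\sqrt{CT}$.

## 4 Theoretical analysis

Define the action gap $g(s,a)=V^\star(s)-Q^\star(s,a)\ge0$ and the nondecreasing function

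$$\psi(y)=\Big\|\sum_a g(\cdot,a)\,\mathbf 1\{g(\cdot,a)\le y\}\Big\|.$$

A margin assumption would require $\psi(y)/y$ to be small at every small scale $y$. Our key lemma shows that it is automatically small at most scales when $\kappa_T\ll T$. Throughout, $\beta=(1+\gamma)/2$.

**Lemma 4.1.** If $y_0,\dots,y_{T-1}>0$ and $y_{t+1}\le\beta y_t$, then
$$\sum_{t<T}\frac{\psi(y_t)}{y_t}\le2H(|\mathcal A|-1)\kappa_T.$$

The proofs for this section are in Appendix B.

### 4.1 Convergence for general policy parameterization

The first three assumptions are those of [1]. Each is imposed at every iteration, and (A2)–(A4) hold almost surely.

**(A1)** *Approximation error.* $\mathbb E\|e^t\|_{L_2(v^t)}^2\le\varepsilon$.

**(A2)** *Concentrability.* $\chi(m,v^t)\le C_v$ for $m\in\{d^\star\pi^\star,\ d^\star\pi^t,\ d^{t+1}\pi^t,\ d^{t+1}\pi^{t+1}\}$.

**(A3)** *Distribution mismatch.* $d^\star\le\nu d^t$. Since $\nu$ is an upper bound, we take $\nu\ge2$.

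Our first result replaces (A2) and (A3) by a second-moment form of the classical condition of Munos [9].

**(A4)** *One-step concentrability.* $\chi(\lambda\pi,v^t)\le C_P$ for all $\lambda\in\mathcal P$ and $\pi\in\{\pi^\star,\pi^t,\pi^{t+1}\}$.

In Example 3.2, drawing states from $m$ and actions uniformly gives $C_P=\kappa|\mathcal A|$, even if $\nu$ is infinite. Set

$$\rho_T=\min\Big\{\beta,\ \frac{8H^2|\mathcal A|\kappa_T}{T}\Big\},\qquad U=H+\frac{4H}{\eta_0}\Big(\sup_s\mathcal D_h(\pi^\star_s,\pi^0_s)+2R\Big).$$

The constant $U$ is finite when, for instance, $\pi^0$ is uniform.

**Theorem 4.2.** Assume (A1) and (A4), and use the step-sizes (5). For every $T\ge1$,
$$\mathbb E\Delta_T\le U\rho_T^{\,T}+20H^2\sqrt{C_P\varepsilon}.$$

The first term decays superlinearly whenever $\kappa_T=o(T)$. It has the form $(K/T)^T$ in Examples 3.2 and 3.3. If $v^t=v$ is fixed, then (A4) alone places us in Example 3.4, with $m$ the state marginal of $v$, and the rate is $(K/\sqrt T)^T$. With $h\equiv0$, the theorem also gives these rates for approximate policy iteration, whose classical guarantees are geometric [9, 10].

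We now return to the setting of (1). Let $L\in[1,\infty]$ be the smallest constant such that $\lambda\le Ld^\star$ for all $\lambda\in\mathcal P$. It depends on the MDP alone, and $\kappa_T\le L$.

**Theorem 4.3.** Assume (A1)–(A3), and use the step-sizes (5). Let $T\ge1$.

(i) For every $n\ge\nu\log(8\nu HT^2)$,
$$\mathbb E\Delta_{T+n}\le U\beta^T+2(1+\nu)H\sqrt{C_v\varepsilon}.$$

(ii) If $L<\infty$, then for every $n\ge\nu\log(40HL)$,
$$\mathbb E\Delta_{T+n}\le U\Big(\frac{8H^2|\mathcal A|\kappa_T}{T}\Big)^T+2(1+\nu)H\sqrt{C_v\varepsilon}.$$

The algorithm, the assumptions on the regression and the floor are those of (1). Part (i) improves the contraction factor whenever $\nu>2H$. Part (ii) is the main improvement, since it eventually beats every linear rate.

In a finite MDP, $L\le H/\min_s\mu(s)$, which is also the bound given for $\nu$ in [1, Appendix I]. On a general state space, $P(\cdot\mid s,a)\le\kappa\mu$ for all $(s,a)$ implies $\kappa_T\le\kappa$ and $L\le\kappa H$.

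**Intuition.** When $Q^t$ is within $x$ of $Q^\star$, a nearly greedy policy avoids actions with gaps much larger than $x$. Actions with gaps much smaller than $x$ cost little. The next error therefore comes from gaps of order $x$. The gaps are fixed while $x$ decreases geometrically, so slow iterations must keep drawing on new state-action pairs. The separation number limits this supply.

**Proof idea.** The proof has three steps.

*Step 1.* We construct a potential $u_t\ge\Delta_t$ that obeys, up to regression errors, both
$$u_{t+1}\le\beta u_t\qquad\text{and}\qquad u_{t+1}\le H\psi(2u_t)+u_t/(t+1)^2.$$

*Step 2.* On each sample path, either $u_T$ has reached the level of the accumulated regression errors, or every earlier $u_t$ exceeds the corresponding level. In the second case Lemma 4.1 bounds the sum of the contraction factors, and the AM–GM inequality bounds their product. This proves Theorem 4.2.

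*Step 3.* In the last $n$ iterations, the recursion of [1] contracts the accumulated errors to the floor of (1).

### 4.2 An optimal error floor

Let $C_\star$ bound $\chi(d^\star\pi^\star,v^t)$ and $\chi(d^\star\pi^{t+1},v^t)$ for all $t$. Since $d^\star$ is a mixture of members of $\mathcal P$, we may take $C_\star\le C_P$.

**Theorem 4.4.** Suppose $\mathcal D_h(p,q)\ge\frac12\|p-q\|_1^2$. Choose $T\ge1$, $\alpha\in(0,1]$ and $\omega\ge U\rho_T^{\,T}+22H^2\sqrt{C_P\varepsilon}$. Run Algorithm 1 as follows.

- Let $\eta_0,\dots,\eta_T$ satisfy (5).
- At iteration $T$, use the scale $\tau_T=R/\omega$ in Line 2.
- For $t>T$, use the constant step-size $\eta=\alpha^3/(H|\mathcal A|^2\omega)$.

If (A1) and (A4) hold along this run, then for every $N\ge H^2|\mathcal A|^2R/\alpha^4$,
$$\frac1N\sum_{t=T+1}^{T+N}\mathbb E\Delta_t\le4\alpha\omega+H\sqrt{2C_\star\varepsilon}.$$

The condition on $h$ holds for the negative entropy, and for any strongly convex mirror map after rescaling. For $\varepsilon>0$, take $T$ with $U\rho_T^{\,T}\le H^2\sqrt{C_P\varepsilon}$, and set $\omega=23H^2\sqrt{C_P\varepsilon}$ and $\alpha=\sqrt{C_\star/C_P}/(200H)$. An iterate drawn uniformly from the last $N$ then has expected suboptimality at most

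$$2H\sqrt{C_\star\varepsilon},\qquad\text{with }N=O\big(H^6|\mathcal A|^2R\,(C_P/C_\star)^2\big).\tag{6}$$

Under (A2) and (A3) we can take $C_\star\le\nu^2C_v$, so (6) is below the floor of (1). If $v^t$ draws actions uniformly and $\pi^\star$ is deterministic, we can take $C_\star\le C_v$, because deterministic policies then maximize $\chi(d^\star\pi,v^t)$. In this case the floor improves by the whole factor $1+\nu$.

## 5 Lower bounds

**Theorem 5.1.** In (a)–(c), let AMPO be exact ($e^t=0$) and start from the uniform policy, with any mirror map and any positive step-sizes, adaptive or not.

(a) For $T\ge3$ and $\kappa\in[3,T]$, there is a two-action MDP with $\kappa_T\le\kappa$, $L\le\kappa H$, $\nu=2$ and $C_v=4$ on which
$$\Delta_T\ge\frac1{4T+4}\Big(\frac{\gamma\kappa}{9T}\Big)^T.$$

(b) There is a two-action MDP with $\nu=2$ and $C_v=4$ on which $\Delta_T\ge\frac18(\gamma/6)^T$ for all $T$.

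(c) Let a family of distributions satisfy $\limsup_n\kappa_n/n>2c>0$. For every $T$ there is a two-action MDP on which $\Delta_T\ge\frac c2(\gamma c/3)^T$. Its initial distribution belongs to the family, and each transition either belongs to the family or leads to an absorbing state.

(d) For every integer $C\ge2$ and $\varepsilon\le1/C$, every strictly convex $h$, all prescribed $(\eta_t,\tau_t)$ and every fixed average of iterates, there are an MDP and regression outputs satisfying (A1), with $C_\star=C_P=C$, for which the averaged suboptimality is at least $\frac12H\sqrt{C\varepsilon}$.

The proof is in Appendix C. Part (a) shows that the dependence on $\kappa_T/T$ is tight. Part (b) rules out a superlinear rate under (A1)–(A3) alone. By (c) and Theorem 4.2, a family of transitions admits a uniform superlinear rate for exact AMPO precisely when $\kappa_T=o(T)$. Part (d) shows that the floor (6) is optimal within a factor of 4.

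## 6 Conclusion

AMPO converges superlinearly under bounded transition densities, for any parameterization and mirror map, and a restart brings it to an optimal floor. Two quantitative questions remain open. The bases in Theorems 4.2 and 5.1(a) differ by a factor of order $H^2|\mathcal A|/\gamma$, and our superlinear bound takes effect only once $T$ exceeds $8H^2|\mathcal A|\kappa_T$. We also do not know how far the polynomial $N$ in (6) can be reduced.

# Appendix

## A Related work

**Linear rates.** Mismatch-free linear rates for tabular PMD are due to Johnson et al. [11] and Ju and Lan [12]. Inequality (10) below follows the Bellman-type analysis of [11]. Theorem 4.3(i) obtains a rate of this kind under the $L_2$ assumptions of [1] without raising the floor. Recursion (17) is that of [1, Proposition 4.4] and [2], with a slightly better constant. Our hard instances adapt the chain of [11]. The geometric lower bounds of [7, 11] use MDPs that depend on the number of iterations, so they are consistent with our results.

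**Superlinear rates.** Policy iteration is a form of Newton's method [13], and its superlinear convergence is known for controlled diffusions [14]. Our argument is closer to the strongly polynomial bounds for finite MDPs [12, 15, 16], which eliminate an action once the error falls below its gap. Lemma 4.1 replaces their count of actions by a measure. Bounds of order $\log/\log\log$ also appear in Radzik's analysis of fractional optimization [17]. Farahmand [18] obtains faster error decay by assuming that small gaps are rare, which we do not assume. The limit of $\kappa_T$ corresponds to pushforward coverability [19].

**Error floors.** Floors linear in $H$ are known at the rate $1/\sqrt T$ [20], for nonstationary policies [10], and under sup-norm errors [21]. Theorem 4.4 outputs a stationary policy under $L_2$ errors, after $o(\log(1/\varepsilon))$ iterations when $\kappa_T=o(T)$. Its proof subtracts a fixed reference from the gains, as in variation-based regret bounds [22].

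## B Deferred proofs from Section 4

We may assume $U<\infty$. Define

$$\delta_t=V^\star-V^t,\qquad z^t=Q^\star-Q^t,\qquad G_t=\langle g,\pi^t\rangle,$$
$$D_t(s)=\mathcal D_h(\pi^\star_s,\pi^t_s),\qquad\mathcal E_t=\langle|e^t|,\pi^\star+\pi^{t+1}\rangle,$$

and the scalars $x_t=\|\delta_t\|$ and $b_t=(\|D_t\|+2R)/\eta_t$. Then $\Delta_t\le x_t$, and

$$z^t(s,a)=\gamma\int\delta_t\,dP(\cdot\mid s,a)\in[0,x_t].$$

By (2), $\delta_t=(I-\gamma P^t)^{-1}G_t$, so $x_t\le H\|G_t\|$. We also have $\delta_t=G_t+\langle z^t,\pi^t\rangle$.

When (A4) holds, put $\zeta_t=\sqrt{C_P}\,\|e^t\|_{L_2(v^t)}$ and $\sigma=\sqrt{C_P\varepsilon}$. Then $\mathbb E\zeta_t^2\le\sigma^2$ by (A1), and $\|\mathcal E_t\|\le2\zeta_t$ by (4).

### B.1 Proof of Lemma 4.1

Let $\varphi_t=y_t^{-1}\sum_a g(\cdot,a)\mathbf 1\{g(\cdot,a)\le y_t\}$. Fix $(s,a)$ with $g(s,a)>0$. Over the times with $y_t\ge g(s,a)$, the ratios $g(s,a)/y_t$ are at most 1 and grow by a factor of at least $1/\beta$ per step. Their sum is therefore at most $1/(1-\beta)=2H$. Every state has an action with zero gap, so $\sum_t\varphi_t\le2H(|\mathcal A|-1)$ pointwise.

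Take any $\lambda_0,\dots,\lambda_{T-1}\in\mathcal P$, with densities $p_t$ relative to $m=\sum_t\lambda_t$. Let $B_t$ be the set on which $t$ is the first index maximizing $p_t$. Then

$$\sum_t\lambda_t(\varphi_t)\le2H(|\mathcal A|-1)\int\max_tp_t\,dm=2H(|\mathcal A|-1)\sum_t\lambda_t(B_t).$$

The last sum is at most $\kappa_T$. Taking the supremum over the $\lambda_t$ proves the lemma. ∎

### B.2 One-step inequalities

First-order optimality in Line 2 gives, at every state and for every $p\in\Delta(\mathcal A)$,

$$\tau_t\langle f^{t+1},p-\pi^{t+1}\rangle\le h(p)-h(\pi^{t+1})-\mathcal D_h(p,\pi^{t+1}).\tag{7}$$

When $\tau_t=\eta_t$, subtracting $\langle\nabla h(\pi^t),p-\pi^{t+1}\rangle$ gives the three-point inequality of [1, Lemma 4.1]:

$$\eta_t\langle Q^t+e^t,p-\pi^{t+1}\rangle\le\mathcal D_h(p,\pi^t)-\mathcal D_h(p,\pi^{t+1})-\mathcal D_h(\pi^{t+1},\pi^t).\tag{8}$$

With $p=\pi^t$, this shows $\langle Q^t+e^t,\pi^{t+1}-\pi^t\rangle\ge0$. Hence (2) gives

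$$V^t-V^{t+1}\le Y_t:=(I-\gamma P^{t+1})^{-1}\langle|e^t|,\pi^t+\pi^{t+1}\rangle.\tag{9}$$

The Bellman equations give
$$\langle Q^t,\pi^\star-\pi^{t+1}\rangle=\delta_{t+1}-\gamma P^\star\delta_t-\gamma P^{t+1}(V^t-V^{t+1}).$$
So (8) with $p=\pi^\star$ yields

$$\delta_{t+1}+\frac{D_{t+1}}{\eta_t}\le\gamma P^\star\delta_t+\frac{D_t}{\eta_t}+\mathcal E_t+\gamma P^{t+1}(V^t-V^{t+1}).\tag{10}$$

Under (A4), $\|Y_t\|\le2H\zeta_t$. Consequently, pointwise,

$$z^{t+1}-z^t\le2\gamma H\zeta_t,\qquad\gamma P^{t+1}(V^t-V^{t+1})\le2\gamma H\zeta_t.\tag{11}$$

Both terms on the left of (10) are nonnegative, and $2+2\gamma H=2H$. Taking norms gives

$$\max\Big\{x_{t+1},\ \frac{\eta_{t+1}}{\eta_t}b_{t+1}\Big\}\le\gamma x_t+b_t+2H\zeta_t.\tag{12}$$

The next lemma gives a second bound on $x_{t+1}$.

**Lemma B.1.** Under (A4), if $\tau_t=\eta_t$, then $x_{t+1}\le H\big(\psi(2x_t)+2b_t+4\zeta_t\big)$.

*Proof.* Fix a state, and let $\mathbf 1_a$ be the point mass at $a$. We have $\langle Q^t,\mathbf 1_a-\pi^\star\rangle\le x_t-g(a)$ and

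$$\langle\nabla h(\pi^t),\mathbf 1_a-\pi^\star\rangle=h(\mathbf 1_a)-h(\pi^\star)-\mathcal D_h(\mathbf 1_a,\pi^t)+D_t\le R+D_t.$$

Since $f^{t+1}=Q^t+e^t+\eta_t^{-1}\nabla h(\pi^t)$, it follows that

$$g(a)\le x_t+\frac{D_t+R}{\eta_t}+|e^t(a)|+\langle|e^t|,\pi^\star\rangle+\langle f^{t+1},\pi^\star\rangle-f^{t+1}(a).\tag{13}$$

This inequality does not involve $\tau_t$.

Replace $\langle f^{t+1},\pi^\star\rangle$ by $\max_{a'}f^{t+1}(a')$, and write the right side as $x_t+Z(a)$. Then $Z\ge0$. Applying (7) with $p$ a point mass at a maximizer of $f^{t+1}$ gives
$$\langle Z,\pi^{t+1}\rangle\le(D_t+2R)/\eta_t+\mathcal E_t.$$

If $g(a)>2x_t$, then $g(a)\le2Z(a)$. Thus $g\le g\,\mathbf 1\{g\le2x_t\}+2Z$, and so $\|G_{t+1}\|\le\psi(2x_t)+2b_t+4\zeta_t$. The claim follows from $x_{t+1}\le H\|G_{t+1}\|$. ∎

### B.3 Proof of Theorem 4.2

Let $w_t=4H(t+1)^2$ and $u_t=x_t+w_tb_t$. Then $u_0\le U$ and $b_t\le u_t/w_t$. By (5), $\eta_{t+1}\ge w_tw_{t+1}\eta_t$, so (12) gives

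$$w_{t+1}b_{t+1}\le\frac{u_t+2H\zeta_t}{w_t}\le\frac{u_t}{w_t}+\frac{\zeta_t}{2}.$$

Add this to each of the two bounds on $x_{t+1}$. Since $\gamma+2/w_t\le\beta$ and $(2H+1)/w_t\le(t+1)^{-2}$, we get

$$u_{t+1}\le\beta u_t+5H\zeta_t,\tag{14}$$

$$u_{t+1}\le H\psi(2u_t)+\frac{u_t}{(t+1)^2}+5H\zeta_t.\tag{15}$$

Define $F_0=0$, $F_{t+1}=\beta F_t+5H\zeta_t$ and $c_t=u_t-F_t$. Then $\mathbb EF_T\le10H^2\sigma$, and (14) gives $c_{t+1}\le\beta c_t$. We show that $u_T\le U\rho_T^{\,T}+2F_T$ on every sample path.

This is immediate if $c_T\le F_T$, so suppose $c_T>F_T$. Whenever $c_{t+1}>F_{t+1}$, we have
$$\beta c_t\ge c_{t+1}>F_{t+1}\ge\beta F_t.$$
By backward induction, $c_t>F_t\ge0$ for all $t\le T$, and hence $u_t\le2c_t$. Because $F_{t+1}\ge5H\zeta_t$, inequality (15) gives

$$\frac{c_{t+1}}{c_t}\le4H\,\frac{\psi(4c_t)}{4c_t}+\frac2{(t+1)^2}.$$

Lemma 4.1 applies to $y_t=4c_t$, so

$$\sum_{t<T}\frac{c_{t+1}}{c_t}\le8H^2(|\mathcal A|-1)\kappa_T+4\le8H^2|\mathcal A|\kappa_T.$$

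The ratios are positive, and each is at most $\beta$. The AM–GM inequality yields $c_T\le c_0\rho_T^{\,T}$, which proves the pathwise bound. Therefore

$$\mathbb Eu_T\le U\rho_T^{\,T}+20H^2\sigma.\tag{16}$$

The theorem follows from $\Delta_T\le u_T$. ∎

For exact updates, the same proof applies with $\zeta_t=0$ and does not use (A4).

### B.4 Proof of Theorem 4.3

Write $\sigma_v=\sqrt{C_v\varepsilon}$ and $q^t=Q^t+e^t$. By (8),
$$\langle q^t,\pi^\star-\pi^t\rangle\le\langle q^t,\pi^{t+1}-\pi^t\rangle+(D_t-D_{t+1})/\eta_t.$$

Integrate against $d^\star$. The first term on the right is nonnegative, so in that term we may replace $d^\star$ by $\nu d^{t+1}$. Using (2) and the second inequality in (4),

$$\Delta_t\le\nu(\Delta_t-\Delta_{t+1})+\frac H{\eta_t}d^\star(D_t-D_{t+1})+(1+\nu)H\sqrt{2C_v}\,\|e^t\|_{L_2(v^t)}.$$

Let $\Phi_t=\Delta_t+Hd^\star(D_t)/((\nu-1)\eta_t)$. Since $(\nu-1)\eta_{t+1}\ge\nu\eta_t$,
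$$\mathbb E\Phi_{t+1}\le(1-1/\nu)\,\mathbb E\Phi_t+\sqrt2\,(1+\nu)H\sigma_v/\nu.$$
Iterating from time $T$ gives

$$\mathbb E\Delta_{T+n}\le e^{-n/\nu}\,\mathbb E\Phi_T+\sqrt2\,(1+\nu)H\sigma_v.\tag{17}$$

**Part (ii).** Every $\lambda\in\mathcal P$ satisfies $\lambda\le Ld^\star\le L\nu d^{t+1}$. Hence (A2) implies (A4) with $C_P=L^2\nu^2C_v$. Since $\Phi_T\le u_T$, inequality (16) and the choice of $n$ give

$$e^{-n/\nu}\,\mathbb E\Phi_T\le U\rho_T^{\,T}+\tfrac12\nu H\sigma_v.$$

Insert this in (17) and use $\sqrt2+\frac12<2$.

**Part (i).** Let $W_t=\delta_t+w_tD_t/\eta_t$. Since $w_{t+1}/\eta_{t+1}\le1/\eta_t$, inequality (10) gives $W_{t+1}\le A_tW_t+J_t$, where

$$A_t=\gamma P^\star+w_t^{-1}I,\qquad J_t=\mathcal E_t+\gamma P^{t+1}(V^t-V^{t+1})_+.$$

For $\varphi\ge0$ and every policy, $d^\pi(\gamma P^\pi\varphi)\le d^\pi(\varphi)$. The positive operators $A_t$ therefore satisfy
$$d^\star(A_t\varphi)\le(1+w_t^{-1})\,d^\star(\varphi),\qquad\|A_t\varphi\|\le\beta\|\varphi\|.$$
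Also $\prod_t(1+w_t^{-1})\le2$ and $\|W_0\|\le U$. Unroll the recursion, using the norm bound for the term containing $W_0$ and the $d^\star$ bound for the others:

$$d^\star(W_T)\le U\beta^T+2\sum_{t<T}d^\star(J_t).$$

By (A1)–(A3), $\mathbb E\,d^\star(\mathcal E_t)\le(1+\nu)\sigma_v$. For the other part of $J_t$, let $\varphi=(V^t-V^{t+1})_+$. Then $d^\star(\gamma P^{t+1}\varphi)\le\nu d^{t+1}(\varphi)$.

By (9), $\varphi\le\min\{H,Y_t\}$, and $(\gamma P^{t+1})^kY_t\le Y_t$ for all $k$. Splitting the series that defines $d^{t+1}$ at index $T$ gives

$$d^{t+1}(\varphi)\le T(1-\gamma)\mu(Y_t)+H\gamma^T=T\,d^{t+1}\big(\langle|e^t|,\pi^t+\pi^{t+1}\rangle\big)+H\gamma^T.$$

The expectation of the right side is at most $2T\sigma_v+H\gamma^T$. Hence $\mathbb E\,d^\star(J_t)\le4\nu T\sigma_v+\nu H\gamma^T$.

Finally, $\mu\le Hd^\star$ implies $\Phi_T\le Hd^\star(W_T)$. Since $H\le U$,

$$\mathbb E\Phi_T\le3\nu HT\,U\beta^T+8\nu HT^2\sigma_v.$$

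By the choice of $n$, $e^{-n/\nu}\mathbb E\Phi_T\le U\beta^T+\sigma_v$. As $(2-\sqrt2)(1+\nu)H\ge1$, inequality (17) completes the proof. ∎

### B.5 Proof of Theorem 4.4

**The restart.** By (7) with $\tau_T=R/\omega$,
$$\langle f^{T+1},\pi^\star-\pi^{T+1}\rangle\le\omega-\omega D_{T+1}/R.$$
Averaging (13) over $a\sim\pi^{T+1}$ gives

$$\big\|G_{T+1}+\omega D_{T+1}/R\big\|\le u_T+2\zeta_T+\omega.$$

By (16), the right side has expectation at most $2\omega$. Shift time so that $T+1$ becomes $0$. Then

$$\mathbb Ex_0\le2H\omega,\qquad\mathbb E\|D_0\|\le2R.\tag{18}$$

The choice of parameters, together with $|\mathcal A|\ge2$ and $R\ge1$, ensures

$$HR/\eta\le N\alpha\omega,\qquad H^2\omega\le N\alpha\omega/4,\qquad H^2\sigma\le\omega/22.\tag{19}$$

**A first-moment bound.** Let $\Sigma=\|\sum_{t=0}^N\delta_t\|$. Summing (10) and using (11),
$$\Sigma\le x_0+\gamma\Sigma+\|D_0\|/\eta+2H\sum_{t<N}\zeta_t.$$
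By (18) and (19),

$$\mathbb E\Sigma\le2H^2\omega+2HR/\eta+2NH^2\sigma\le3N\omega.\tag{20}$$

Moreover, $\sum_{t=0}^Nz^t(s,a)\le\Sigma$ for every $(s,a)$.

**The regret at one state.** Write $\ell_t=\|\pi^{t+1}-\pi^t\|_1$. From (8), strong convexity and $Q^t=Q^\star-z^t$,

$$\langle Q^t,\pi^\star-\pi^t\rangle\le\frac{D_t-D_{t+1}}\eta+G_t-G_{t+1}+\langle e^t,\pi^{t+1}-\pi^\star\rangle+\langle z^t,\pi^t-\pi^{t+1}\rangle-\frac{\ell_t^2}{2\eta}.\tag{21}$$

Put $M=|\mathcal A|\omega/\alpha^2$, and split $z^t$ into $y^t=\min\{z^t,M\}$ and $k^t=(z^t-M)_+$. Since $y^t\ge0$,

$$\langle y^t,\pi^t-\pi^{t+1}\rangle-\frac{\ell_t^2}{2\eta}\le\frac{\|y^t\|_\infty\ell_t}2-\frac{\ell_t^2}{2\eta}\le\frac\eta8\|y^t\|_\infty^2\le\frac{\eta M}8\sum_az^t(a).$$

These terms sum to at most $\eta M|\mathcal A|\Sigma/8$.

For the other part, summation by parts gives

$$\sum_{t<N}\langle k^t,\pi^t-\pi^{t+1}\rangle\le\langle z^0,\pi^0\rangle+\sum_{t<N}\langle k^{t+1}-k^t,\pi^{t+1}\rangle.$$

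By (11), the $t$-th summand on the right is at most $2H\zeta_t$. It is nonpositive unless $\max_az^{t+1}(a)>M$, which happens for at most $|\mathcal A|\Sigma/M$ values of $t$. By Cauchy–Schwarz, the sum is at most $2H(\sum_t\zeta_t^2)^{1/2}(|\mathcal A|\Sigma/M)^{1/2}$.

**Conclusion.** Sum (21), use $G_0+\langle z^0,\pi^0\rangle=\delta_0$, and integrate against $Hd^\star$. By (2)–(4),

$$\sum_{t<N}\Delta_t\le\frac{H\|D_0\|}\eta+Hx_0+\frac{\alpha\Sigma}8+2H^2\alpha\Big(\frac\Sigma\omega\sum_{t<N}\zeta_t^2\Big)^{1/2}+H\sqrt{2C_\star}\sum_{t<N}\|e^t\|_{L_2(v^t)}.$$

By (18)–(20) and Cauchy–Schwarz, the first four terms have total expectation at most
$$\Big(2+\frac12+\frac38+\frac{2\sqrt3}{22}\Big)N\alpha\omega\le4N\alpha\omega.$$
The last term has expectation at most $NH\sqrt{2C_\star\varepsilon}$. Dividing by $N$ proves the theorem. ∎

## C Proof of Theorem 5.1

**A common construction.** Take an absorbing state $\bot$, disjoint sets $B_0,B_1,\dots$ not containing it, and distributions $\lambda_j$ with $p_j=\lambda_j(B_j)>0$. There are two actions, *go* and *stop*.

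- On $B_j$ with $j\ge1$, *go* draws the next state from $\lambda_{j-1}$. All other state-action pairs lead to $\bot$.
- Every reward is 1, except that *stop* on $B_j$ pays $1-g_j$, where $g_0=1$ and $g_{j+1}=\gamma p_jg_j/3$.

Then $V^\star\equiv H$. On $B_j$ we have $Q^t(s,\mathit{stop})=H-g_j$, and for $j\ge1$ we have $Q^t(s,\mathit{go})=H-\gamma\lambda_{j-1}(\delta_t)$.

We claim that $\pi^t(\mathit{stop}\mid s)\ge\frac12$ on $B_j$ whenever $j\ge t$. This holds at $t=0$. If it holds at time $t$, then $\delta_t\ge g_j/2$ on $B_j$ for $j\ge t$. For $j\ge t+1$, it follows that
$$\gamma\lambda_{j-1}(\delta_t)\ge\gamma p_{j-1}g_{j-1}/2>g_j.$$
So *stop* has the strictly larger $Q^t$-value on $B_j$. An exact update satisfies $\langle Q^t,\pi^{t+1}-\pi^t\rangle\ge0$, and thus cannot lower the probability of *stop*. This proves the claim, and with it

$$\Delta_T\ge\tfrac12\,\mu(B_T)\,(\gamma/3)^T\prod_{j<T}p_j.\tag{22}$$

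**Part (a).** Use the states $\{\bot,0,\dots,T\}$, with $B_j=\{j\}$. Let $\lambda_j$ put mass $p=\kappa/(3T)$ on $j$ and the rest on $\bot$. Set $\mu(\bot)=\frac12$ and $\mu(j)=1/(2T+2)$. Then (22) is the stated bound.

Each member of $\mathcal P$ is at most $\mu+\mathbf 1_\bot+p\mathbf 1_j$ for some $j$, so $\kappa_T\le2+pT\le\kappa$. Each is also at most $\kappa\mu$, so $L\le\kappa H$.

**Part (b).** Use the states $\{\bot,0,1,2,\dots\}$, with $B_j=\{j\}$, $\lambda_j=\mathbf 1_j$, $\mu(\bot)=\frac12$ and $\mu(j)=2^{-j-2}$. Again (22) gives the bound.

In both (a) and (b), every policy satisfies $\Pr(s_k=j)\le2^{-k}\mu(j)$. Hence
$$(1-\gamma)\mu(j)\le d^\pi(j)\le2(1-\gamma)\mu(j),\qquad\tfrac12\le d^\pi(\bot)\le1.$$
So (A3) holds with $\nu=2$. Drawing states from $\mu$ and actions uniformly gives (A2) with $C_v=4$.

**Part (c).** Choose $n$ with $cn\ge T+1$ and $\kappa_n>2cn$. Take $n$ pairs $(\lambda_j,B_j)$ as in Definition 3.1 whose sum exceeds $2cn$. At least $cn$ of them have $\lambda_j(B_j)\ge c$. Keep $T+1$ of these, numbered from $0$, adjoin $\bot$, set $\mu=\lambda_T$, and apply (22).

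**Part (d).** Take one state, $C$ actions and uniform $v^t$, so that $C_\star=C_P=C$ are valid. One action $a^\star$ pays $\sqrt{C\varepsilon}$ and the others pay 0. The residual $e^t=-\sqrt{C\varepsilon}\,\mathbf 1_{a^\star}$ satisfies (A1).

With this residual, $Q^t+e^t$ is constant across actions, so the policies produced by Line 2 do not depend on $a^\star$. Choose $a^\star$ to be an action whose averaged probability is at most $1/C$. The averaged suboptimality is then at least $(1-1/C)H\sqrt{C\varepsilon}\ge\frac12H\sqrt{C\varepsilon}$. ∎
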